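\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}

\title{An exact condition for the asymptotic efficiency\\ of the Full AdaGrad algorithm with $O(Nd)$ operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Full AdaGrad algorithm of Godichon-Baggioni, Lu and Portier preconditions the stochastic gradient with an averaged Robbins--Monro estimate of the inverse square root of its covariance. It depends on two step exponents $\nu,\gamma$ and a truncation exponent $\beta$. Its asymptotic efficiency was known under four simultaneous inequalities between these exponents and a moment condition of possibly very high order. We show that it is efficient for all regular convex models if and only if $\gamma+\beta>1$ or $\gamma+\nu>3/2$. In the first case, uniformly integrable squared gradients suffice. In the second, efficiency holds although the preconditioner may diverge. We also obtain the exact almost sure rate of the averaged estimates. All the results extend to the streaming version, and they cover the hyperparameters used in the original experiments.
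\end{abstract}

\section{Introduction}

Many estimation problems amount to minimizing $F(\theta)=\E[f(X,\theta)]$ over $\R^d$ from a stream of independent copies of $X$. The stochastic gradient algorithm \citep{RM} does so with $O(d)$ operations per observation, and the average of its iterates is asymptotically efficient \citep{PJ}. This means that it is asymptotically normal with covariance $H^{-1}\Sigma H^{-1}$, where $H$ is the Hessian of $F$ and $\Sigma$ the covariance of the gradient at the minimizer $\theta^*$. A scalar step is however poorly suited to correlated gradients. The full-matrix AdaGrad algorithm of \citet{DHS} corrects for the correlations, at the price of a matrix square root at each step.

\citet{GLP} avoid this price by estimating $\Sigma^{-1/2}$ with a second Robbins--Monro recursion. The steps are of order $t^{-\nu}$ for the parameter and $t^{-\gamma}$ for the matrix. The matrix update is skipped when a quadratic form in the gradient exceeds a threshold of order $t^\beta$. With blocks of $d$ observations, a sample of size $N$ is processed in $O(Nd)$ operations. Their main results (Theorems 3.3 and 4.3 there) give asymptotic efficiency when
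\begin{equation}\label{old}
\gamma+\nu>\tfrac32,\qquad \nu+\beta<1,\qquad \gamma-\beta>\tfrac12\qquad\text{and}\qquad \gamma+\beta>1,
\end{equation}
provided that the gradient has moments of order $2p$ with $p>8(1-\gamma)/(\gamma+\beta-1)$. The streaming version also requires $6\gamma+2\nu>7$. The authors expect that these conditions can be weakened. Their experiments use $\beta=\gamma=\nu=3/4$, which violates the first three inequalities in \eqref{old}.

General results on preconditioned algorithms do not settle the question. The limit theorems of \citet{LP} and \citet{GW} assume that the preconditioner converges to a positive definite matrix. \citet{AH} dispense with convergence. They assume instead that its inverse is bounded and varies slowly, together with a mean squared error bound that they derive from two-sided bounds on its eigenvalues. For the present algorithm none of this is known in advance, and we will see that the preconditioner can tend to infinity.

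In this paper we leave the algorithm unchanged and determine exactly when its efficiency is guaranteed. The condition is
\begin{equation}\label{new}
\gamma+\beta>1\qquad\textbf{or}\qquad\gamma+\nu>\tfrac32 .
\end{equation}
Under the first inequality, the averaged matrix converges to $\Sigma^{-1/2}$ and moments of order two suffice. Without it, the truncation may reject every nonzero gradient, and the matrix then grows like $t^{1-\gamma}$. The second inequality is what makes this growth harmless. When both fail, we construct a model in which the averaged estimate has a bias of order $t^{1-\gamma-\nu}\ge t^{-1/2}$.

The proofs exploit the fact that an average of positive matrices cannot decrease quickly. This lets us prove stability with a Moreau envelope, before anything is known about the conditioning. The use of this envelope as a Lyapunov function comes from \citet{DD}, and from \citet{AMC} for a variable metric. The same fact leads to a deterministic bound for linear recursions that loses only the logarithm of the condition number (Lemma \ref{lem:lin}). From it we obtain a central limit theorem for preconditioners whose condition number may grow polynomially (Proposition \ref{prop}).

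Section \ref{sec:frame} lists the assumptions. Section \ref{sec:main} recalls the algorithm and states the results, and Section \ref{sec:stream} extends them to the streaming version. Section \ref{sec:app} applies them to regression models. All proofs are in Section \ref{sec:proofs}.

\section{Framework}\label{sec:frame}

Throughout, $F$ and $f(x,\cdot)$ are differentiable and $\nabla F(\theta)=\E[\nabla_\theta f(X,\theta)]$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the usual order on symmetric matrices.

\begin{assumption}\label{A1}
The function $F$ is convex. There are $\theta^*\in\R^d$, a symmetric positive definite matrix $H$ and $\eta,L>0$ such that
\[
\|\nabla F(\theta)-H(\theta-\theta^*)\|\le L\|\theta-\theta^*\|^2\qquad\text{whenever }\|\theta-\theta^*\|\le\eta .
\]
\end{assumption}

Set $V=F-F(\theta^*)$. By convexity, $V(\theta)\ge c\min(\|\theta-\theta^*\|,\|\theta-\theta^*\|^2)$ for some $c>0$. In particular $\theta^*$ is the only minimizer and the level sets of $V$ are bounded.

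\begin{assumption}\label{A2}
There are real numbers $p\ge1$ and $C_p$ such that $\E\|\nabla_\theta f(X,\theta)\|^{2p}\le C_p(1+V(\theta)^p)$ for all $\theta$.
\end{assumption}

This assumption becomes weaker as $p$ decreases. Unless a statement says otherwise, $p=1$ is allowed.

\begin{assumption}\label{A3}
The map $\Sigma(\theta)=\E[\nabla_\theta f(X,\theta)\nabla_\theta f(X,\theta)^T]$ is continuous at $\theta^*$, and $\Sigma:=\Sigma(\theta^*)$ is positive definite. The variables $\|\nabla_\theta f(X,\theta)\|^2$, $\|\theta-\theta^*\|\le\eta$, are uniformly integrable.
\end{assumption}

Uniform integrability is automatic when $p>1$, and so in the proofs of \citet{GLP}, which use fourth moments. That paper also assumes that $F$ is $C^2$ with a bounded Hessian and that $\Sigma(\cdot)$ is globally Lipschitz. We need neither. We call a model \emph{regular} if it has these two additional properties and satisfies Assumptions \ref{A1}--\ref{A3} for every $p$.

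\section{Efficiency of the Full AdaGrad algorithm with $O(td^2)$ operations}\label{sec:main}

\subsection{The algorithm}

Let $X_1,X_2,\dots$ be independent copies of $X$ and $g_t(\theta)=\nabla_\theta f(X_t,\theta)$. Let $\nu_t=c_\nu t^{-\nu}$, $\gamma_t=c_\gamma t^{-\gamma}$ and $\beta_t=c_\beta t^\beta$, with positive constants and
\[
\tfrac12<\nu<1,\qquad \tfrac12<\gamma<1,\qquad 0<\beta\le\gamma,\qquad c_\gamma c_\beta\le1 .
\]
These conditions are in force in the whole paper. The last two ensure that $\gamma_t\beta_t\le1$, which keeps the matrices below positive definite. They include the range $\beta<1/2$, $c_\gamma c_\beta<1$ of \citet{GLP}.

Given $\theta_0$ and a symmetric positive definite $A_0$, the Weighted Averaged Full AdaGrad algorithm (WAFA) is
\begin{align}
\theta_{t+1}&=\theta_t-\nu_{t+1}\bar A_t\,g_{t+1}(\theta_t),\label{theta}\\
A_{t+1}&=A_t-\gamma_{t+1}\big(A_tu_{t+1}u_{t+1}^TA_t-I_d\big)\one_{\{u_{t+1}^TA_tu_{t+1}\le\beta_{t+1}\}},\label{A}\\
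\bar\theta_t&=\frac{\sum_{k=1}^t(\ln k)^\tau\theta_k}{\sum_{k=1}^t(\ln k)^\tau},\qquad
\bar A_t=\frac{\sum_{k=1}^t(\ln k)^{\tau'}A_k}{\sum_{k=1}^t(\ln k)^{\tau'}},\label{avg}
\end{align}
where $u_{t+1}=g_{t+1}(\bar\theta_t)$ and $\tau,\tau'\ge0$. For $t\le1$ we set $\bar\theta_t=\theta_t$ and $\bar A_t=A_t$. \citet{GLP} denote these averages by $\theta_{t,\tau}$ and $A_{t,\tau'}$. They also mention a variant with $A_t$ in place of $\bar A_t$ in \eqref{theta}. Our proofs, like theirs, concern \eqref{theta} as written.

\subsection{Sufficient conditions}

We begin with strong consistency, which was previously known when $\gamma+\nu>3/2$ and $\nu+\beta<1$ both hold.

\begin{theo}\label{th:cons}
Let Assumptions \ref{A1} and \ref{A2} be satisfied. If $\gamma+\beta>1$, or $\nu+\beta\le1$, or $p>1/(2-2\nu)$, then $\bar\theta_t\to\theta^*$ almost surely. If moreover $\gamma+\nu>3/2$, then $\theta_t\to\theta^*$ almost surely.
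\end{theo}

When $\nu\le\gamma$, one of the first two conditions always holds. The next theorem deals with the matrix estimates.

\begin{theo}\label{th:mat}
Let Assumptions \ref{A1}--\ref{A3} be satisfied and $\gamma+\beta>1$. Then, almost surely, $\bar A_t\to\Sigma^{-1/2}$ and $\theta_t\to\theta^*$. If $\beta<\gamma$, then also $A_t\to\Sigma^{-1/2}$ a.s. If $p>1/\nu$, then $\|\theta_t-\theta^*\|^2=O(t^{-\nu}\ln t)$ a.s.
\end{theo}

Our main result is the following.

\begin{theo}\label{th:clt}
Let Assumptions \ref{A1}--\ref{A3} be satisfied, together with one of the following conditions:
\begin{itemize}
\item[(a)] $\gamma+\beta>1$;
\item[(b)] $\gamma+\nu>3/2$ and $p>\max\big\{\frac{3}{2\gamma},\frac1{2-2\nu}\big\}$.
\end{itemize}
Then
\begin{equation}\label{clt}
\sqrt t\,(\bar\theta_t-\theta^*)\xrightarrow[t\to\infty]{\mathcal L}\mathcal N(0,H^{-1}\Sigma H^{-1}).
\end{equation}
If $p>1$, which is always true in case (b), then also
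\begin{equation}\label{lil}
\limsup_{t\to\infty}\frac{t\,\|\bar\theta_t-\theta^*\|^2}{2\ln\ln t}=\lambda_{\max}(H^{-1}\Sigma H^{-1})\quad a.s.
\end{equation}
\end{theo}

Case (a) keeps only one of the four inequalities in \eqref{old}, and \eqref{lil} sharpens the earlier bound $O(\ln t/t)$. The gain in moments can be large. For instance $(\gamma,\nu,\beta)=(0.8,0.72,0.25)$ satisfies \eqref{old}, but the earlier theorem then needs moments of order greater than $64$, while we need order $2$ for \eqref{clt}.

\subsection{Necessary conditions}

In the following converse, the dimension, the initial values and the hyperparameters are fixed arbitrarily before the model is chosen.

\begin{theo}\label{th:neg}
Let $\gamma+\beta\le1$ and $0<\epsilon<1/2$. There are a regular model with bounded gradients, a unit vector $v$ and an event $\mathcal E$ of probability at least $1-\epsilon$ such that:
\begin{itemize}
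\item[(i)] $\lmin(A_t)$ and $\lmin(\bar A_t)$ tend to infinity a.s. on $\mathcal E$;
\item[(ii)] if $\gamma+\nu\le3/2$, then $\liminf_t\P\big(v^T(\bar\theta_t-\theta^*)<0\big)\ge1-\epsilon$;
\item[(iii)] if $\gamma+\nu<3/2$, then $t^{\gamma+\nu-1}v^T(\bar\theta_t-\theta^*)$ converges to a negative constant a.s. on $\mathcal E$.
\end{itemize}
\end{theo}

Under \eqref{clt}, the probability in (ii) would tend to $1/2$. Theorems \ref{th:mat}--\ref{th:neg} therefore give a complete characterization, boundary cases included.

\begin{cor}\label{cor}
The estimate $\bar\theta_t$ is asymptotically efficient for every regular model if and only if \eqref{new} holds. The estimate $\bar A_t$ converges a.s. to $\Sigma^{-1/2}$ for every regular model if and only if $\gamma+\beta>1$.
\end{cor}

\section{Efficiency of the streaming algorithm with $O(N_td)$ operations}\label{sec:stream}

Suppose now that the data arrive in blocks $(X_{t,1},\dots,X_{t,n})$ of fixed size $n$, and let $N_t=nt$. The streaming algorithm (SWAFA) of \citet{GLP} is \eqref{theta}--\eqref{avg} with
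\[
g_t(\theta)=\frac1n\sum_{i=1}^n\nabla_\theta f(X_{t,i},\theta),\qquad u_{t+1}=\sqrt n\,g_{t+1}(\bar\theta_t).
\]
It reduces to WAFA for $n=1$ and costs $O(N_td)$ operations for $n=d$. No further restriction on the exponents is needed.

\begin{theo}\label{th:stream}
For every $n\ge1$, Theorems \ref{th:cons}--\ref{th:neg} and Corollary \ref{cor} hold for SWAFA, with \eqref{clt} and \eqref{lil} replaced by
\begin{gather}
\sqrt{N_t}\,(\bar\theta_t-\theta^*)\xrightarrow[t\to\infty]{\mathcal L}\mathcal N(0,H^{-1}\Sigma H^{-1}),\label{cltn}\\
\limsup_{t\to\infty}\frac{N_t\|\bar\theta_t-\theta^*\|^2}{2\ln\ln N_t}=\lambda_{\max}(H^{-1}\Sigma H^{-1})\quad a.s.\label{liln}
\end{gather}
\end{theo}

The efficiency statements rest on a result about general matrix steps. Let $\mathcal F_t$ be generated by the first $t$ blocks. Consider a recursion
\begin{equation}\label{gen}
\theta_{t+1}=\theta_t-P_t\,g_{t+1}(\theta_t),
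\end{equation}
with $\bar\theta_t$ as in \eqref{avg}. Here $P_t$ is $\mathcal F_t$-measurable, symmetric and positive definite, and for deterministic $K>0$ and $\alpha\in(0,1)$,
\begin{equation}\label{mono}
\|P_t\|\le Kt^{-\alpha}\qquad\text{and}\qquad P_t\preceq(1+K/t)P_{t+1}\qquad(t\ge2).
\end{equation}

\begin{prop}\label{prop}
Let Assumptions \ref{A1}--\ref{A3} and \eqref{mono} be satisfied, and let $1/2<a\le b<1$. Suppose that, almost surely, there are $c,C>0$ such that for all large $t$,
\[
c\,t^{-b}I_d\preceq P_t\preceq C\,t^{-a}I_d\qquad\text{and}\qquad P_{t+1}\preceq2P_t .
\]
\begin{itemize}
\item[(i)] If $p>1/(1+a-b)$, then \eqref{cltn} and \eqref{liln} hold.
\item[(ii)] If $a=b$, then \eqref{cltn} holds even for $p=1$.
\item[(iii)] If $a=b$ and $p>1/a$, then $\|\theta_t-\theta^*\|^2=O(t^{-a}\ln t)$ a.s.
\end{itemize}
\end{prop}

The matrices $P_t$ need not commute or converge after rescaling, and their condition number may be of order $t^{b-a}$.

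\section{Applications}\label{sec:app}

\subsection{Choice of the hyperparameters}

Since $\gamma>1/2$, any $\beta\in[1/2,\gamma]$ gives case (a) of Theorem \ref{th:clt}, whatever the value of $\nu$. This includes the setting $\beta=\gamma=\nu=3/4$, $c_\beta=c_\gamma=1$ of the experiments in \citet{GLP}, for every block size.

\subsection{Linear and logistic regression}

Let $X=(Z,Y)$, with $\E[ZZ^T]$ positive definite, and let $\gamma+\beta>1$.

Consider least squares with $Y=Z^T\theta^*+\varepsilon$, where $\varepsilon$ is centered and independent of $Z$. If $\E\|Z\|^4<\infty$ and $0<\E\varepsilon^2<\infty$, then Assumptions \ref{A1}--\ref{A3} hold with $p=1$, and \eqref{cltn} follows. Here $\Sigma(\cdot)$ grows quadratically, so it is not globally Lipschitz, even for Gaussian data.

In the well-specified logistic model, the gradient is bounded by $\|Z\|$. If $\E\|Z\|^3<\infty$, the Hessian is Lipschitz and the assumptions hold with $p=3/2$. Both \eqref{cltn} and \eqref{liln} follow.

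\section*{Conclusion}

Condition \eqref{new} describes exactly the exponents for which WAFA and SWAFA are efficient on all regular models. Its first inequality is the preferable one in practice, since it needs only second moments and also gives a consistent estimate of $\Sigma^{-1/2}$. We do not claim that the moment order in case (b) is optimal. The variant with a non-averaged preconditioner, and finite-sample bounds with an explicit dependence on $d$, are not treated here.

\section{Proofs}\label{sec:proofs}

All proofs are written for a general block size $n$, so they also establish Theorem \ref{th:stream}. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$ and $\|x\|_Q^2=x^TQx$. The letters $c,C$ denote positive finite constants, which may depend on the sample path in almost sure bounds. Set
\[
q_t=u_t^TA_{t-1}u_t,\qquad\chi_t=\one_{\{q_t\le\beta_t\}},\qquad\Gamma_t=\sum_{k=1}^t\gamma_k,\qquad w_t=(\ln t)^\tau,\qquad W_t=\sum_{k=1}^tw_k\sim tw_t .
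\]
We have $A_{t-1}u_tu_t^TA_{t-1}\preceq q_tA_{t-1}$ and $\gamma_tq_t\chi_t\le1$. By induction, $A_t$ is positive definite and
\begin{equation}\label{basic}
(1-\gamma_tq_t\chi_t)A_{t-1}+\gamma_t\chi_tI_d\preceq A_t\preceq A_{t-1}+\gamma_tI_d .
\end{equation}
As in \citet{GLP}, this gives $\|A_t\|\le\|A_0\|+\Gamma_t=O(t^{1-\gamma})$. For $t\ge2$, $\bar A_{t+1}$ is a convex combination of $\bar A_t$ and $A_{t+1}\succeq0$, in which the weight of $A_{t+1}$ is less than $1$ and of order $1/t$. Hence $P_t=\nu_{t+1}\bar A_t$ satisfies \eqref{mono} with
\[
\alpha=\gamma+\nu-1 .
\]
By Jensen's inequality, the moment bound and the uniform integrability in Assumptions \ref{A2} and \ref{A3} carry over to $g_t(\theta)$.

We use the martingale central limit theorem under the conditional Lindeberg condition \citep[Corollary 3.1]{HH} and four other classical results. In the last three, $\mathcal M$ is a real square-integrable martingale with $\mathcal M_0=0$ and predictable quadratic variation $s_t^2$.
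\begin{itemize}
\item \citet{RS}. Let $Z_t,a_t,b_t,c_t\ge0$ be adapted, with $\E_tZ_{t+1}\le(1+a_t)Z_t+b_t-c_t$ and $\sum(a_t+b_t)<\infty$ a.s. Then a.s. $Z_t$ has a finite limit and $\sum c_t<\infty$.
\item Law of large numbers \citep[Section 1.3]{Duf}. Almost surely, $\mathcal M_t$ converges if $s_\infty<\infty$, and $\mathcal M_t=o(s_t^2)$ otherwise. In particular, for adapted $Y_k\in[0,1]$,
\begin{equation}\label{levy}
\sum_{k\le t}Y_k=O\Big(1+\sum_{k\le t}\E_{k-1}Y_k\Big)\quad a.s.
\end{equation}
\item \citet{Fre}. If the increments are bounded by $J$ and $s_t^2\le v$, then $\P(|\mathcal M_t|\ge x)\le2e^{-x^2/(2v+2Jx)}$.
\item \citet{Sto}. Suppose that a.s. $s_t\to\infty$ and the increments are bounded by a predictable sequence that is $o(s_t/\sqrt{\ln\ln s_t^2})$. Then $\limsup\mathcal M_t/\sqrt{2s_t^2\ln\ln s_t^2}=1$ a.s.
\end{itemize}

\subsection{Proof of Theorem \ref{th:cons}}

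We first show that $\bar\theta_t$ is bounded, then bound $\bar A_t$ from below, and only then prove convergence. The two lemmas below are proved in Sections \ref{sec:env} and \ref{sec:low}.

\begin{lem}\label{lem:env}
Consider \eqref{gen} under \eqref{mono} and Assumptions \ref{A1} and \ref{A2}.
\begin{itemize}
\item[(i)] The sequence $(\bar\theta_t)$ is a.s. bounded.
\item[(ii)] If $\liminf t\lmin(P_t)>0$ a.s., then $\bar\theta_t\to\theta^*$ and $\liminf V(\theta_t)=0$ a.s.
\item[(iii)] If in addition $\|P_t\|=O(t^{-a})$ a.s. for some $a\in(1/2,1)$, then $\theta_t\to\theta^*$ a.s.
\end{itemize}
\end{lem}

\begin{lem}\label{lem:low}
Under Assumptions \ref{A1} and \ref{A2}, the following bounds hold almost surely.
\begin{itemize}
\item[(i)] $\lmin(\bar A_t)\ge ct^{-\beta}$.
\item[(ii)] If $\beta<\gamma$ and $\epsilon>0$, then $\lmin(\bar A_t)\ge ct^{-1/(2p)-\epsilon}$.
\item[(iii)] If $\gamma+\beta>1$, then $\lmin(\bar A_t)\ge c$.
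\end{itemize}
\end{lem}

If $\gamma+\beta>1$ we use Lemma \ref{lem:low}(iii). Otherwise $\beta\le1-\gamma<\gamma$, and we use (i) if $\nu+\beta\le1$ and (ii) if $p>1/(2-2\nu)$. In each case $\liminf t\lmin(P_t)>0$, so $\bar\theta_t\to\theta^*$. If $\gamma+\nu>3/2$, Lemma \ref{lem:env}(iii) applies with $a=\alpha$. \qed

\subsection{Proof of Theorem \ref{th:mat}}

\paragraph{A change of variables.} Let $S=\Sigma^{1/2}$, $B_t=SA_tS$, $D_t=B_t-S$ and $e_t=\|D_t\|_F$. For a given $t$, abbreviate $v=S^{-1}u_{t+1}$, $\chi=\chi_{t+1}$ and $q=q_{t+1}=v^TB_tv$. Then
\[
Z:=B_{t+1}-B_t=-\gamma_{t+1}\chi\,(B_tvv^TB_t-S^2).
\]
By Theorem \ref{th:cons}, $\bar\theta_t\to\theta^*$. Since $\E_t[u_{t+1}u_{t+1}^T]=\Sigma(\bar\theta_t)+(n-1)\nabla F(\bar\theta_t)\nabla F(\bar\theta_t)^T$, we have $\E_t[vv^T]\to I_d$. The bound $\|B_t\|=O(t^{1-\gamma})$ shows that $\chi=0$ implies $\|v\|^2>ct^{\gamma+\beta-1}$, and that $\gamma_{t+1}q\chi\le\min(1,Ct^{1-2\gamma}\|v\|^2)$. By uniform integrability, almost surely,
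\[
\E_t\chi\to1,\qquad\E_t[\chi vv^T]\to I_d,\qquad\epsilon_t:=\gamma_{t+1}+\E_t\big[\gamma_{t+1}q\chi\|v\|^2\big]\to0 .
\]
Using $\|B_t\|\le C(1+e_t)$ and $\|B_tv\|^4\le\|B_t\|^3q\|v\|^2$, we get
\begin{equation}\label{Zmom}
\E_tZ=-\gamma_{t+1}(B_t^2-S^2)+o\big(\gamma_{t+1}(1+e_t)^2\big),\qquad
\E_t\|Z\|_F^2\le C\epsilon_t\gamma_{t+1}(1+e_t)^3 .
\end{equation}

\paragraph{A cubic drift.} Let $x_1,\dots,x_d$ be orthonormal eigenvectors of $D_t$, with eigenvalues $\mu_i$. As $B_t$ and $S$ are positive, $|\mu_i|\le x_i^T(B_t+S)x_i$. Since $B_t^2-S^2=B_tD_t+D_tS$,
\begin{equation}\label{cubic}
\tr\big(D_t(B_t^2-S^2)\big)=\tr\big(D_t^2(B_t+S)\big)\ge\sum_i|\mu_i|^3\ge d^{-1/2}e_t^3 .
\end{equation}
Let $\phi_t=\ln(1+e_t^2)$ and $Y_{t+1}=(e_{t+1}^2-e_t^2)/(1+e_t^2)$, so that $0\le\phi_{t+1}\le\phi_t+Y_{t+1}$. By \eqref{basic}, $e_{t+1}\le C(1+e_t)$ with a deterministic $C$. Hence $Y_{t+1}$ is bounded and $|Y_{t+1}|\le C\|Z\|_F/(1+e_t)$. By \eqref{Zmom} and \eqref{cubic}, for each $\rho>0$ there is $c_\rho>0$ such that
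\begin{equation}\label{Ymom}
\E_tY_{t+1}\le\gamma_{t+1}(1+e_t)\big(-c_\rho\one_{\{e_t>\rho\}}+o(1)\big),\qquad
\E_tY_{t+1}^2\le C\epsilon_t\gamma_{t+1}(1+e_t).
\end{equation}

\paragraph{Convergence of $\bar A_t$ and $\theta_t$.} Let $L_t=\sum_{k\le t}\gamma_{k+1}(1+e_k)$, which tends to infinity. By \eqref{Ymom} and the law of large numbers, $\sum_{k\le t}(Y_{k+1}-\E_kY_{k+1})=o(L_t)$. Since $\sum_{k=0}^tY_{k+1}\ge-\phi_0$, it follows that
\[
\sum_{k\le t}\gamma_{k+1}(1+e_k)\one_{\{e_k>\rho\}}=o(L_t).
\]
As $\rho$ is arbitrary, $\sum_{k\le t}\gamma_{k+1}e_k$ is $o(L_t)$, and hence $o(\Gamma_t)$. Therefore $\sum_{k\le t}e_k=o(\Gamma_t/\gamma_{t+1})=o(t)$, which gives $\bar A_t\to\Sigma^{-1/2}$.

The hypotheses of Lemma \ref{lem:env}(iii) and of Proposition \ref{prop} now hold with $a=b=\nu$. This proves both statements on $\theta_t$.

\paragraph{Convergence of $A_t$.} We use the following lemma, proved in Section \ref{sec:jump}.

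\begin{lem}\label{lem:jump}
Let $\phi_t\ge0$ and $Y_t$ be adapted, with $\phi_{t+1}\le\phi_t+Y_{t+1}$ and $|Y_{t+1}|\le Ct^{-\delta}$ for deterministic $C,\delta>0$. Suppose that for each $\rho>0$, almost surely, $\E_tY_{t+1}\le-t^{\delta/2}\E_tY_{t+1}^2$ for all large $t$ such that $\phi_t>\rho$. If $\liminf\phi_t=0$ a.s., then $\phi_t\to0$ a.s.
\end{lem}

Let $\delta=\gamma-\beta>0$. Then $\epsilon_t=O(t^{-\delta})$, and $\chi\|B_tv\|^2\le\|B_t\|\beta_{t+1}$ gives $|Y_{t+1}|\le Ct^{-\delta}$. We already know that $\liminf e_t=0$. By \eqref{Ymom} the lemma applies, so $e_t\to0$. \qed

\subsection{Proof of Theorem \ref{th:clt}}

In case (a), $\bar A_t\to\Sigma^{-1/2}$, so Proposition \ref{prop}(i) and (ii) apply with $a=b=\nu$.

In case (b) we may assume $\gamma+\beta\le1$, so that $\beta<\gamma$. Take $a=\gamma+\nu-1>1/2$ and $b=\nu+1/(2p)+\epsilon$. For small $\epsilon$, the two conditions on $p$ give
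\[
b<1\qquad\text{and}\qquad1+a-b=\gamma-\frac1{2p}-\epsilon>\frac1p .
\]
The required eigenvalue bounds come from \eqref{mono} and Lemma \ref{lem:low}(ii). By the same lemma, $\bar A_{t+1}\preceq\bar A_t+Ct^{-\gamma}I_d\preceq2\bar A_t$ for large $t$. Thus Proposition \ref{prop}(i) applies. \qed

\subsection{Proof of Proposition \ref{prop}}\label{sec:prop}

Let $\Delta_t=\theta_t-\theta^*$, which tends to $0$ a.s. by Lemma \ref{lem:env}. Define
\[
\xi_{t+1}=\big(g_{t+1}(\theta_t)-\nabla F(\theta_t)\big)\one_{\{\|\Delta_t\|\le\eta\}},\qquad r_t=g_{t+1}(\theta_t)-H\Delta_t-\xi_{t+1}.
\]
The $\xi_t$ are martingale differences, and $\E_t\|\xi_{t+1}\|^{2p}$ is bounded by a deterministic constant. For large $t$, $\|r_t\|\le L\|\Delta_t\|^2$. We follow the decomposition of \citet{PJ}. Since $(w_k)$ is nondecreasing, summation by parts gives
\begin{equation}\label{dec}
H(\bar\theta_t-\theta^*)=-\frac1{W_t}\sum_{k=1}^tw_k\xi_{k+1}+O\Big(\frac{S_t^*+\sum_{k\le t}\|r_k\|}t\Big),\qquad
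S_t^*=\max_{j\le t}\Big\|\sum_{k=1}^jg_{k+1}(\theta_k)\Big\| .
\end{equation}

\paragraph{The nonlinear term.} For any $\mathcal F_t$-measurable $z$, expanding the square and using convexity, Assumption \ref{A2} and \eqref{mono} gives, with a deterministic $C$,
\begin{equation}\label{step}
\E_t\|\theta_{t+1}-z\|^2_{P_{t+1}^{-1}}\le\Big(1+\frac Kt\Big)\Big(\|\theta_t-z\|^2_{P_t^{-1}}-2\big(V(\theta_t)-V(z)\big)+C\|P_t\|\big(1+V(\theta_t)\big)\Big).
\end{equation}
Take $z=\theta^*$ and $U_t=\|\Delta_t\|^2_{P_t^{-1}}$. Then $\E_tU_{t+1}\le U_t-V(\theta_t)+\rho_t$, where
\[
\rho_t=\big(KU_t/t-V(\theta_t)\big)_++C\|P_t\|(1+V(\theta_t)).
\]
For large $t$ we have $U_t/t\le Ct^{b-1}\|\Delta_t\|^2$ and $V(\theta_t)\ge c\|\Delta_t\|^2$, so $\rho_t=O(t^{-a})$. Fix $s\in(1-a,1/2)$. The Robbins--Siegmund theorem applied to $t^{-s}U_t$ gives $\sum t^{-s}V(\theta_t)<\infty$. Hence
\begin{equation}\label{energy}
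\sum_{k\le t}\|\Delta_k\|^2=O(t^s)\qquad\text{and}\qquad\sum_{k\le t}\|r_k\|=O(t^s)\quad a.s.
\end{equation}

\paragraph{Oscillations of the noise.} For a sequence of vectors $\zeta$, let
\[
\omega_T(\zeta,m)=\max\big\{\|\zeta_{i+1}+\dots+\zeta_j\|:\ T\le i<j\le2T,\ j-i\le m\big\}.
\]
In the rest of this proof, $T$ runs over the powers of $2$. Given a level $J=J_T$ and $T<k\le2T$, write $\xi_k=\xi_k'+\xi_k''$, where $\xi_k'$ is $\xi_k\one_{\{\|\xi_k\|\le J\}}$ minus its conditional mean. For a large enough constant $C$, Freedman's inequality shows that each coordinate of $\xi'_{i+1}+\dots+\xi'_j$ exceeds $C(\sqrt{(j-i)\ln T}+J\ln T)$ in absolute value with probability at most $2T^{-3}$. By a union bound and the Borel--Cantelli lemma, a.s. for large $T$ and all $m\ge1$,
\[
\omega_T(\xi',m)\le C\big(\sqrt{m\ln T}+J\ln T\big).
\]

We use two choices of $J$. First let $J=T^{1/(2p)+\epsilon/2}$. Then $\P(\max_{T<k\le2T}\|\xi_k\|>J)\le CT^{-p\epsilon}$, which is summable. Outside this event, $\sum_k\|\xi_k''\|\le CTJ^{1-2p}\le CJ$. So for every $\epsilon>0$, almost surely,
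\begin{equation}\label{mod1}
\omega_T(\xi,m)\le C\big(\sqrt{m\ln T}+T^{1/(2p)+\epsilon}\big)\qquad\text{for large $T$ and all }m\ge1 .
\end{equation}
Next let $J=\ln T$. Doob's inequality and uniform integrability give $\E[\omega_T(\xi'',T)^2]=o(T)$. So for every $b'\in(0,1)$,
\begin{equation}\label{mod2}
\sum_{T\le t}\omega_T(\xi,T^{b'})=o_{\P}(\sqrt t).
\end{equation}

\paragraph{Bound on $S_t^*$.} The main tool is the following deterministic lemma, proved in Section \ref{sec:lin}.

\begin{lem}\label{lem:lin}
Let $0<\lambda_-\le\lambda_+\le1/2$. Let $Q_T,\dots,Q_{2T}$ be symmetric matrices with spectra in $[\lambda_-,\lambda_+]$ such that $\frac12Q_{k+1}\preceq Q_k\preceq(1+K/T)Q_{k+1}$. Suppose that $x_{k+1}=x_k-Q_k(x_k+\zeta_{k+1})$ for $T\le k<2T$, and put
\[
|x|_k=\|Q_k^{-1/2}x\|,\qquad\Lambda=1+\ln\frac{\lambda_+}{\lambda_-},\qquad
\Omega(\zeta)=\sup_{\lambda_-\le\lambda\le\lambda_+}\sqrt\lambda\,\omega_T(\zeta,1/\lambda).
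\]
Then for $T\le j\le2T$, with $C$ depending only on $d$ and $K$,
\begin{align}
|x_j|_j&\le C(1-\lambda_-)^{j-T}|x_T|_T+C\Lambda\,\Omega(\zeta),\label{lin1}\\
\Big\|\sum_{k=T}^{j-1}(x_k+\zeta_{k+1})\Big\|&\le C\Lambda\lambda_-^{-1/2}\max_{T\le k\le2T}|x_k|_k .\label{lin2}
\end{align}
\end{lem}

We apply it on each sample path, for large $T$, with
\[
x_k=H^{1/2}\Delta_k,\qquad Q_k=H^{1/2}P_kH^{1/2},\qquad\zeta_{k+1}=H^{-1/2}(\xi_{k+1}+r_k),\qquad\lambda_-=cT^{-b},\quad\lambda_+=CT^{-a}.
\]
Then $|x_k|_k^2=U_k$ and $x_k+\zeta_{k+1}=H^{-1/2}g_{k+1}(\theta_k)$. The quantity $\Lambda=\Lambda_T$ is $O(\ln T)$, and it is bounded if $a=b$. Let $R_T=\max_{T\le k\le2T}U_k^{1/2}$ and $\Omega_T=\Omega(\xi)$.

On the block we have $\|\Delta_k\|^2\le CT^{-a}R_T^2$. The Cauchy--Schwarz inequality and \eqref{energy} therefore give
\[
\Omega(\zeta)\le C\Omega_T+C\Big(\sum_{k=T}^{2T}\|r_k\|^2\Big)^{1/2}\le C\Omega_T+CT^{(s-a)/2}R_T .
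\]
Since $s<a$ and $(1-\lambda_-)^T\to0$, inequality \eqref{lin1} yields, for large $T$,
\[
R_T\le CU_T^{1/2}+C\Lambda_T\Omega_T\qquad\text{and}\qquad U_{2T}^{1/2}\le o(1)R_T+C\Lambda_T\Omega_T .
\]
Combining the two,
\begin{equation}\label{rec}
R_{2T}\le o(1)R_T+C\Lambda_T(\Omega_T+\Omega_{2T}).
\end{equation}
Multiply \eqref{rec} by $\Lambda_{2T}(2T)^{b/2}$, sum over large $T\le t/2$, and absorb the $o(1)$ terms in the left-hand side. Together with \eqref{lin2}, this gives for some random $T_0$
\begin{equation}\label{Sstar}
S_t^*\le C+C\sum_{T_0\le T\le t}\Lambda_TT^{b/2}R_T\le C+C\sum_{T_0\le T\le t}\Lambda_T^2T^{b/2}\Omega_T .
\end{equation}

By \eqref{mod1}, $\Omega_T\le C(\sqrt{\ln T}+T^{1/(2p)-a/2+\epsilon})$. We now treat the three cases.
\begin{itemize}
\item[(i)] Here $b<1$ and $b-a+1/p<1$, so \eqref{Sstar} gives $S_t^*=O(t^{1/2-\delta})$ a.s. for some $\delta>0$.
\item[(ii)] Fix $b'\in(b,1)$. Then $\Lambda_T^2T^{b/2}\Omega_T\le C\omega_T(\xi,T^{b'})$ for large $T$, so $S_t^*=o_\P(\sqrt t)$ by \eqref{mod2}.
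\item[(iii)] Here $\Lambda_T\Omega_T=O(\sqrt{\ln T})$, so \eqref{rec} gives $R_T=O(\sqrt{\ln T})$. As $\|\Delta_t\|^2\le\|P_t\|U_t$, this proves (iii).
\end{itemize}

\paragraph{The martingale term.} By \eqref{energy} and the bounds above, the remainder in \eqref{dec} is $o(t^{-1/2})$, almost surely in case (i) and in probability in case (ii). Almost surely $\E_k[\xi_{k+1}\xi_{k+1}^T]\to\Sigma/n$, and $\sum_{k\le t}w_k^2\sim tw_t^2$. Uniform integrability gives the conditional Lindeberg condition. Hence
\[
\frac{\sqrt{N_t}}{W_t}\sum_{k\le t}w_k\xi_{k+1}\xrightarrow{\ \mathcal L\ }\mathcal N(0,\Sigma),
\]
which proves \eqref{cltn}.

In case (i) we have $p>1$. Choose $r\in(1/(2p),1/2)$, truncate $\xi_k$ at the level $k^r$, and recenter it. Almost surely, only finitely many terms are truncated. The recentering changes $\sum_{k\le t}w_k\xi_{k+1}$ by $O(w_t\sum_{k\le t}k^{r-2pr})=O(w_tt^r)$, and the conditional covariances keep the same limit. Stout's theorem then gives, for each $v\ne0$,
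\[
\limsup_t\sqrt{\frac{N_t}{2\ln\ln N_t}}\;v^T(\bar\theta_t-\theta^*)=\big(v^TH^{-1}\Sigma H^{-1}v\big)^{1/2}\quad a.s.
\]
A leading eigenvector gives the lower bound in \eqref{liln}. The upper bound follows from $\|x\|\le(1-\epsilon)^{-1}\max_vv^Tx$, where $v$ runs over a finite $\epsilon$-net of the unit sphere. \qed

\subsection{Proof of Theorem \ref{th:neg}}

\paragraph{The model.} Work in an orthonormal basis in which $A_0$ is diagonal, and let $v$ be its first vector. Let $h:\R\to[-1,1]$ be smooth and nondecreasing, with bounded derivative and $h(x)=x+x^2$ for $|x|\le1/4$. Let $X=(Z,\varepsilon_1,\dots,\varepsilon_d)$ have independent components, with
\[
\P(Z=0)=\P(Z=1)=\frac12,\qquad\P(\varepsilon_i=1)=\frac n{n+1},\qquad\P(\varepsilon_i=-n)=\frac1{n+1}.
\]
For $\sigma>2n$, define
\[
F(\theta)=\sum_{i=1}^d\int_0^{\theta^{(i)}}h(x)\,dx,\qquad f(X,\theta)=Z\big(2F(\theta)+\sigma\varepsilon^T\theta\big).
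\]
Then $\E f(X,\theta)=F(\theta)$, $\theta^*=0$, $H=I_d$ and $\Sigma(\theta)=2\nabla F(\theta)\nabla F(\theta)^T+\frac{n\sigma^2}2I_d$. The gradients are bounded and the model is regular.

\paragraph{Divergence of the matrices.} Let $E_k$ be the indicator that all $n$ variables $Z$ in block $k$ vanish, and set $A_t^\circ=A_0+\sum_{k\le t}\gamma_kE_kI_d$.

If $E_k=1$, then $u_k=0$ and $A_k=A_{k-1}+\gamma_kI_d$. If $E_k=0$, the sum of $Z\varepsilon_1$ over the block equals $j-mn$ for integers $j,m\ge0$ with $1\le j+m\le n$. This integer is not zero. Hence $\|u_k\|\ge(\sigma-2n)/\sqrt n$, whatever the value of $\bar\theta_{k-1}$. In that case $A_k=A_{k-1}$ as soon as $\lmin(A_{k-1})(\sigma-2n)^2>n\beta_k$. By induction, $A_t=A_t^\circ$ for all $t$ on the event
\[
\mathcal E=\Big\{\inf_{k\ge1}\frac{\lmin(A_{k-1}^\circ)}{\beta_k}>\frac n{(\sigma-2n)^2}\Big\}.
\]
Almost surely $\sum_{k\le t}\gamma_kE_k\sim2^{-n}c_\gamma t^{1-\gamma}/(1-\gamma)$. Since $\beta\le1-\gamma$, the infimum is a.s. positive, and it does not depend on $\sigma$. Thus $\P(\mathcal E)\to1$ as $\sigma\to\infty$, which proves (i).

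\paragraph{An auxiliary recursion.} Suppose now that $\alpha=\gamma+\nu-1\le1/2$. Run \eqref{theta} with $A_t^\circ$ in place of $A_t$ in \eqref{avg}. Let $x_t$ be the first coordinate of the result and $\bar x_t$ its weighted average. On $\mathcal E$ we have $\bar x_t=v^T\bar\theta_t$. Since the matrices are diagonal,
\[
x_{t+1}=x_t-\pi_tG_{t+1},\qquad G_{t+1}=h(x_t)+\xi_{t+1},\qquad
\pi_t\sim\kappa t^{-\alpha}\ \ a.s.,\qquad\kappa=\frac{2^{-n}c_\nu c_\gamma}{(1-\gamma)(2-\gamma)} .
\]
Here the $\xi_t$ are bounded martingale differences with $\E_t\xi_{t+1}^2=\sigma^2/2+h(x_t)^2/n$. The matrix steps, and hence $\pi_t$, still satisfy \eqref{mono}.

Let $\phi_t=\int_0^{x_t}h$ and $Y_{t+1}=\phi_{t+1}-\phi_t$. Lemma \ref{lem:env}(ii) gives $\liminf\phi_t=0$. Moreover $|Y_{t+1}|\le C\pi_t$ and $\E_tY_{t+1}\le-\pi_th(x_t)^2+C\pi_t^2$. Lemma \ref{lem:jump} with $\delta=\alpha$ shows that $x_t\to0$ a.s.

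\paragraph{The bias.} We show that the quadratic term of $h$ creates a bias proportional to the step, as is known for constant steps \citep{DDB}. By \eqref{mono}, $\pi_{k+1}^{-1}-\pi_k^{-1}\le K/(k\pi_k)$. As $\pi_k^{-1}>0$, this implies $\sum_{k\le t}|\pi_{k+1}^{-1}-\pi_k^{-1}|=O(t^\alpha)$. Summation by parts then gives $\sum_{k\le t}(y_k-y_{k+1})/\pi_k=o(t^\alpha)$ for any sequence $y_k\to0$. Taking $y_k=x_k$ and $y_k=x_k^2$,
\begin{equation}\label{two}
\sum_{k\le t}G_{k+1}=o(t^\alpha),\qquad\sum_{k\le t}\big(2x_kG_{k+1}-\pi_kG_{k+1}^2\big)=o(t^\alpha).
\end{equation}
By the law of large numbers,
\[
\sum_{k\le t}\pi_kG_{k+1}^2\sim\frac{\sigma^2\kappa\,t^{1-\alpha}}{2(1-\alpha)},\qquad
\sum_{k\le t}x_kG_{k+1}=(1+o(1))\sum_{k\le t}x_k^2+O(1).
\]
Since $\alpha\le1-\alpha$, we obtain $\sum_{k\le t}x_k^2\sim m_\sigma t^{1-\alpha}$, where $m_\sigma=\sigma^2\kappa/(4-4\alpha)$.

For large $k$, $x_k+\xi_{k+1}=G_{k+1}-x_k^2$. By \eqref{two}, $\sum_{k\le t}(x_k+\xi_{k+1})\sim-m_\sigma t^{1-\alpha}$. A further summation by parts, using $w_{k+1}-w_k=o(w_k/k)$, gives
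\[
\bar x_t=-(m_\sigma+o(1))\,t^{-\alpha}-\frac1{W_t}\sum_{k\le t}w_k\xi_{k+1}\quad a.s.
\]
As at the end of Section \ref{sec:prop}, the last term is a.s. $O(\sqrt{\ln\ln t/t})$, and multiplied by $\sqrt t$ it converges in law to $\mathcal N(0,\sigma^2/2)$.

If $\alpha<1/2$, then $t^\alpha\bar x_t\to-m_\sigma$ a.s. This proves (iii) and shows that $\P(\bar x_t<0)\to1$. If $\alpha=1/2$, then $\P(\bar x_t<0)\to\Phi(\kappa\sigma/\sqrt2)$, where $\Phi$ is the standard normal distribution function. In both cases $\P(v^T\bar\theta_t<0)\ge\P(\bar x_t<0)-\P(\mathcal E^c)$, and (ii) follows by taking $\sigma$ large. \qed

\subsection{Proof of Lemma \ref{lem:env}}\label{sec:env}

Let $\mu\in(0,1)$ be such that $\sum t^{-\mu}\|P_t\|<\infty$ a.s. By \eqref{mono}, any $\mu\in(1-\alpha,1)$ will do. Define the Moreau envelope
\[
M_t=\min_{z\in\R^d}\Big\{V(z)+\frac1{2t^\mu}\|\theta_t-z\|^2_{P_t^{-1}}\Big\}.
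\]
Let $z_t$ be the unique minimizer, which is $\mathcal F_t$-measurable, and let $G_t=V(\theta_t)-V(z_t)$. Comparing with $z=\theta_t$, we get
\begin{equation}\label{env}
V(z_t)\le M_t\le V(\theta_t)\le M_t+G_t,\qquad\frac1{2t^\mu}\|\theta_t-z_t\|^2_{P_t^{-1}}\le\min(G_t,M_t).
\end{equation}
Use $z_t$ as a candidate in the definition of $M_{t+1}$. By \eqref{step} and \eqref{env},
\[
\E_tM_{t+1}\le M_t+\frac KtG_t-t^{-\mu}G_t+Ct^{-\mu}\|P_t\|(1+M_t+G_t).
\]
After a deterministic time, the total coefficient of $G_t$ is at most $-t^{-\mu}/2$. By the Robbins--Siegmund theorem, a.s. $M_t\to M_\infty<\infty$ and $\sum t^{-\mu}G_t<\infty$. In particular $\sum_{k\le t}G_k=o(t)$. Jensen's inequality and \eqref{env} give $\limsup V(\bar\theta_t)\le M_\infty$, which proves (i).

The optimality condition for $z_t$ is $\theta_t-z_t=t^\mu P_t\nabla F(z_t)$. Hence $G_t\ge\frac12t^\mu\lmin(P_t)\|\nabla F(z_t)\|^2$. Under the hypothesis of (ii),
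\[
\sum_t\frac{G_t+\|\nabla F(z_t)\|^2}t<\infty,
\]
so $G_t$ and $\nabla F(z_t)$ tend to $0$ along a common subsequence. The sequence $(z_t)$ is bounded by \eqref{env}, and convexity gives $V(\theta_t)\le\|\nabla F(z_t)\|\|z_t-\theta^*\|+G_t$. Thus $\liminf V(\theta_t)=0$ and $M_\infty=0$, which proves (ii).

For (iii) we may take $\mu=a$. Then $V(z_t)\le M_t\to0$ and $\|\theta_t-z_t\|^2\le2t^a\|P_t\|M_t\to0$. \qed

\subsection{Proof of Lemma \ref{lem:low}}\label{sec:low}

Let $\ell_t=\lmin(A_t)$. By Lemma \ref{lem:env}(i), $\sup_t\E_t\|u_{t+1}\|^{2p}<\infty$ a.s.

\paragraph{Proof of (i).} This bound is due to \citet{GLP}. If $\chi_t=1$, then \eqref{basic} gives $\ell_t\ge(1-\gamma_t\beta_t)\ell_{t-1}+\gamma_t\ge\min(\ell_{t-1},1/\beta_t)$. Hence $\min_{k\le t}\ell_k\ge\min(\ell_0,1/\beta_t)$.

\paragraph{Proof of (ii).} For large $t$, $\gamma_t\beta_t\le1/2$. If $\chi_t=1$, the Sherman--Morrison formula gives
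\[
(A_t-\gamma_tI_d)^{-1}=A_{t-1}^{-1}+\frac{\gamma_tu_tu_t^T}{1-\gamma_tq_t}.
\]
With $m=\min\{\ell_{t-1},1/(\sqrt2\|u_t\|)\}$, it follows that
\[
\ell_t\ge\big(m^{-1}+2\gamma_t\|u_t\|^2\big)^{-1}+\gamma_t\ge m-2\gamma_tm^2\|u_t\|^2+\gamma_t\ge m .
\]
Markov's inequality and \eqref{levy} show that $\|u_t\|\le t^{1/(2p)+\epsilon}$ for large $t$. Hence $\min_{k\le t}\ell_k\ge ct^{-1/(2p)-\epsilon}$.

\paragraph{Proof of (iii).} We show that $\ell_k$ stays above a fixed level for a positive fraction of the times. Markov's inequality gives $\E_{k-1}[1-\chi_k]=O(k^{1-\gamma-\beta})$. By \eqref{levy}, only $o(t)$ of the first $t$ updates are rejected.

Taking traces in \eqref{A} gives $\sum_{k\le t}\gamma_k\chi_k\|A_{k-1}u_k\|^2\le\tr A_0+d\,\Gamma_t$. Since $q_k\le\|A_{k-1}u_k\|^2+\|u_k\|^2$ and $\gamma_kq_k\chi_k\le1$,
\[
\gamma_kq_k\chi_k\le\gamma_k\chi_k\|A_{k-1}u_k\|^2+\min(1,\gamma_k\|u_k\|^2).
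\]
By \eqref{levy}, $\sum_{k\le t}\gamma_kq_k\chi_k\le C\Gamma_t$ a.s.

Fix such a sample path and $\epsilon>0$, and let $h_k=\min(\ell_k,2\epsilon)$. When $\gamma_k\le\epsilon$,
\[
h_k\ge h_{k-1}-2\epsilon\gamma_kq_k\chi_k+\gamma_k\chi_k\one_{\{\ell_{k-1}\le\epsilon\}}.
\]
Indeed, the right-hand side is at most $2\epsilon$, and it is at most $\ell_k$ by \eqref{basic}. Summing over $t/2<k\le t$, we get for large $t$
\[
\#\{k\in(t/2,t]:\ \chi_k=1,\ \ell_{k-1}\le\epsilon\}\le\frac{2\epsilon(1+C\Gamma_t)}{\gamma_t}\le C'\epsilon t,
\]
where $C'$ does not depend on $\epsilon$. Choose $\epsilon=1/(8C')$. For large $t$, at least $t/4$ indices $k\in(t/2,t]$ then satisfy $\ell_{k-1}>\epsilon$. The weight of each corresponding $A_{k-1}$ in $\bar A_t$ is $(1+o(1))/t$, so $\liminf\lmin(\bar A_t)\ge\epsilon/4$. \qed

\subsection{Proof of Lemma \ref{lem:jump}}\label{sec:jump}

Fix $\rho>0$ and an even integer $m>4/\delta$, and let $Z_t=(\phi_t-\rho)_+$. Then $Z_{t+1}^m\le(Z_t+Y_{t+1})^m$. If $Z_t\le t^{-\delta/4}$, this is at most $Ct^{-m\delta/4}$. If $Z_t>t^{-\delta/4}$ and $t$ is large, then $|Y_{t+1}|\le Z_t$ and
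\[
\E_tZ_{t+1}^m\le Z_t^m+Z_t^{m-2}\big(mZ_t\E_tY_{t+1}+2^m\E_tY_{t+1}^2\big)\le Z_t^m .
\]
Hence $\sum_t(\E_tZ_{t+1}^m-Z_t^m)_+<\infty$ a.s., and $Z_t$ converges by the Robbins--Siegmund theorem. The limit is $0$ because $\liminf\phi_t=0$. Finally let $\rho\to0$ along a sequence. \qed

\subsection{Proof of Lemma \ref{lem:lin}}\label{sec:lin}

\paragraph{Total relative variation.} Let $\delta_k=\|Q_{k+1}^{-1/2}(Q_{k+1}-Q_k)Q_k^{-1/2}\|_F$. We bound $\sum\delta_k$ with a log-determinant potential, a device familiar from online learning \citep{HAK}. The eigenvalues $\rho_i$ of $Q_{k+1}^{-1/2}Q_kQ_{k+1}^{-1/2}$ lie in $[1/2,1+K/T]$. We have $\delta_k^2=\sum_i(1-\rho_i)^2/\rho_i$ and $|1-\rho_i|\le-\ln\rho_i+2K/T$. Therefore
\begin{equation}\label{var}
\sum_{k=T}^{2T-1}\delta_k\le\sqrt2\,\big(\ln\det Q_{2T}-\ln\det Q_T+2dK\big)\le C\Lambda .
\end{equation}
The sum in \eqref{lin2} equals
\[
\sum_{k=T}^{j-1}Q_k^{-1}(x_k-x_{k+1})=Q_T^{-1}x_T-Q_j^{-1}x_j-\sum_{k=T}^{j-1}Q_k^{-1}(Q_{k+1}-Q_k)Q_{k+1}^{-1}x_{k+1}.
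\]
The $k$-th term of the last sum has norm at most $\lambda_-^{-1/2}\delta_k|x_{k+1}|_{k+1}$. This proves \eqref{lin2}.

\paragraph{Spectral cut-offs.} Fix $\lambda\in[\lambda_-,\lambda_+]$ and let $\psi(q)=(1-2|q/\lambda-1|)_+$. This function equals $1$ at $\lambda$ and vanishes outside $[\lambda/2,3\lambda/2]$. For all $q,q'>0$, with an absolute constant $C$,
\[
\sqrt{q'}\,|\psi(q')-\psi(q)|\le C\sqrt\lambda\,\frac{|q'-q|}{\sqrt{qq'}},\qquad
|q'\psi(q')-q\psi(q)|\le C\lambda\,\frac{|q'-q|}{\sqrt{qq'}} .
\]
To check this, scale to $\lambda=1$ and let $m=\max(q,q')$. If $m\le3$, use that $\psi(q)$ and $q\psi(q)$ are Lipschitz. If $m>3$, both left-hand sides vanish unless $\min(q,q')\le3/2$. In that case they are at most $\sqrt m$, while $|q'-q|/\sqrt{qq'}\ge\sqrt{m/6}$.

We pass to matrices by the usual argument for the Frobenius norm \citep[see][]{Kit}. Let $(q_i,e_i)$ and $(q_l',e_l')$ be orthonormal eigensystems of $Q_k$ and $Q_{k+1}$. For any function $\varphi$,
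\[
\big\langle e_l',(\varphi(Q_{k+1})-\varphi(Q_k))e_i\big\rangle=(\varphi(q_l')-\varphi(q_i))\langle e_l',e_i\rangle,
\qquad\text{so}\qquad
\delta_k^2=\sum_{i,l}\frac{(q_l'-q_i)^2}{q_iq_l'}\langle e_l',e_i\rangle^2 .
\]
With $\Psi_k=\psi(Q_k)$, it follows that
\begin{equation}\label{cut}
\|(\Psi_{k+1}-\Psi_k)Q_{k+1}^{1/2}\|_F\le C\sqrt\lambda\,\delta_k,\qquad\|\Psi_{k+1}Q_{k+1}-\Psi_kQ_k\|_F\le C\lambda\delta_k .
\end{equation}

\paragraph{Intervals of small variation.} Write $\Omega=\Omega(\zeta)$. We claim that there is $\epsilon_0\in(0,1]$, depending only on $d$, such that
\begin{equation}\label{claim}
x_s=0\quad\text{and}\quad\sum_{k=s}^{s'-1}\delta_k\le\epsilon_0\qquad\Longrightarrow\qquad R:=\max_{s\le j\le s'}|x_j|_j\le C\Omega .
\end{equation}
Let $y_k=\Psi_kx_k$. Let $\tilde Q_k$ be obtained from $Q_k$ by projecting each eigenvalue onto $[\lambda/2,3\lambda/2]$. Then $\tilde Q_k\Psi_k=\Psi_kQ_k$ and $\|I_d-\tilde Q_k\|\le1-\lambda/2$, and
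\[
y_{k+1}=(I_d-\tilde Q_k)y_k-\Psi_kQ_k\zeta_{k+1}+(\Psi_{k+1}-\Psi_k)x_{k+1}.
\]
Fix $j\in(s,s']$ and put $B_k=(I_d-\tilde Q_{j-1})\cdots(I_d-\tilde Q_{k+1})\Psi_kQ_k$, the product being empty for $k=j-1$. By \eqref{cut},
\[
\|y_j\|\le\Big\|\sum_{k=s}^{j-1}B_k\zeta_{k+1}\Big\|+C\sqrt\lambda\,\epsilon_0R,
\]
and
\[
\|B_k\|\le C\lambda e^{-\lambda(j-k)/2},\qquad\|B_{k+1}-B_k\|\le C\lambda(\lambda+\delta_k)e^{-\lambda(j-k)/2}.
\]
Split $\{s,\dots,j-1\}$ into windows of $\lfloor1/\lambda\rfloor$ consecutive indices, numbered $i=0,1,\dots$ from the right; the last may be shorter. Inside a window, the partial sums of $\zeta$ have norm at most $\Omega/\sqrt\lambda$. By summation by parts, window $i$ contributes at most $C\sqrt\lambda\,e^{-i/4}\Omega$. Hence
\[
\|\psi(Q_j)x_j\|\le C_0\sqrt\lambda\,(\Omega+\epsilon_0R),
\]
where $C_0\ge1$ is an absolute constant.

This holds for every $\lambda\in[\lambda_-,\lambda_+]$. Take for $\lambda$ an eigenvalue of $Q_j$, with unit eigenvector $e$. Then $e^Tx_j=e^T\psi(Q_j)x_j$, so $|e^Tx_j|/\sqrt\lambda\le C_0(\Omega+\epsilon_0R)$. Summing the squares over an eigenbasis and maximizing over $j$ gives $R\le C_0\sqrt d\,(\Omega+\epsilon_0R)$. The choice $\epsilon_0=1/(2C_0\sqrt d)$ proves \eqref{claim}.

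\paragraph{Conclusion.} Let $s_0=T$, and let $s_{i+1}$ be the first $j>s_i$ with $\sum_{k=s_i}^{j-1}\delta_k>\epsilon_0$, or $2T$ if there is none. By \eqref{var}, this cuts $[T,2T]$ into at most $C\Lambda$ intervals. By linearity, $x=x^{\rm hom}+\sum_ix^{(i)}$. Here $x^{\rm hom}$ starts from $x_T$ and has no input, while $x^{(i)}$ starts from $0$ and receives only the inputs $\zeta_k$ with $s_i<k\le s_{i+1}$.

Every solution of the recursion satisfies, with its own input,
\begin{equation}\label{one}
|x_{k+1}|_{k+1}\le\sqrt{1+K/T}\,\big((1-\lambda_-)|x_k|_k+\sqrt{\lambda_+}\,\|\zeta_{k+1}\|\big).
\end{equation}
Thus $|x_j^{\rm hom}|_j\le e^{K/2}(1-\lambda_-)^{j-T}|x_T|_T$. By \eqref{claim}, $|x_j^{(i)}|_j\le C\Omega$ for $j<s_{i+1}$. Since $\sqrt{\lambda_+}\|\zeta_k\|\le\Omega$, and $x^{(i)}$ has no input after $s_{i+1}$, inequality \eqref{one} extends this bound to all $j\le2T$, with a larger constant. Summing over $i$ gives \eqref{lin1}. \qed

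\begin{thebibliography}{99}

\bibitem[Alacaoglu et al.(2020)]{AMC}
Alacaoglu, A., Malitsky, Y., and Cevher, V. (2020). Convergence of adaptive algorithms for weakly convex constrained optimization. arXiv:2006.06650.

\bibitem[An and Huo(2026)]{AH}
An, S. and Huo, X. (2026). When does dynamic preconditioning preserve the Polyak--Ruppert CLT? A stabilization threshold. arXiv:2604.23498.

\bibitem[Davis and Drusvyatskiy(2019)]{DD}
Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29:207--239.

\bibitem[Dieuleveut et al.(2020)]{DDB}
Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.}, 48:1348--1382.

\bibitem[Duchi et al.(2011)]{DHS}
Duchi, J., Hazan, E., and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.}, 12:2121--2159.

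\bibitem[Duflo(1997)]{Duf}
Duflo, M. (1997). \emph{Random Iterative Models}. Springer.

\bibitem[Freedman(1975)]{Fre}
Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118.

\bibitem[Godichon-Baggioni et al.(2024)]{GLP}
Godichon-Baggioni, A., Lu, W., and Portier, B. (2024). A Full Adagrad algorithm with $O(Nd)$ operations. arXiv:2405.01908.

\bibitem[Godichon-Baggioni and Werge(2023)]{GW}
Godichon-Baggioni, A. and Werge, N. (2023). On adaptive stochastic optimization for streaming data: a Newton's method with $O(dN)$ operations. arXiv:2311.17753.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hazan et al.(2007)]{HAK}
Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.}, 69:169--192.

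\bibitem[Kittaneh(1985)]{Kit}
Kittaneh, F. (1985). On Lipschitz functions of normal operators. \emph{Proc. Amer. Math. Soc.}, 94:416--418.

\bibitem[Leluc and Portier(2023)]{LP}
Leluc, R. and Portier, F. (2023). Asymptotic analysis of conditioned stochastic gradient descent. \emph{Trans. Mach. Learn. Res.} arXiv:2006.02745.

\bibitem[Polyak and Juditsky(1992)]{PJ}
Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30:838--855.

\bibitem[Robbins and Monro(1951)]{RM}
Robbins, H. and Monro, S. (1951). A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407.

\bibitem[Robbins and Siegmund(1971)]{RS}
Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press.

\bibitem[Stout(1970)]{Sto}
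Stout, W. F. (1970). A martingale analogue of Kolmogorov's law of the iterated logarithm. \emph{Z. Wahrsch. Verw. Gebiete}, 15:279--290.

\end{thebibliography}

\end{document}
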